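\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}

\title{Distribution-free reconstruction of frequency-localized functions from chosen samples: polynomial time below Barron's class and conditional hardness at it}
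\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a frequency-localized function on $[-1,1]^d$ can be reconstructed in time polynomial in $d$, with the error measured under an arbitrary unknown distribution. The learner draws points from this distribution and may request noisy function values anywhere in the cube. We first consider sums of plane waves with unknown frequencies in a given band and coefficients in the unit ball of $\ell^p$, for fixed $p<1$. A least squares method produces, in polynomial time, a ReLU network whose error is at most $\eps$ outside a set of prescribed small probability. It tolerates adversarial noise of size $\eps^{(2-p)/(2-2p)}$, up to factors polynomial in $d$ and logarithmic in the bandwidth and $1/\eps$. The same method learns one-hidden-layer networks with unknown Lipschitz activations and polynomially bounded width and weights. Assuming the hardness of learning with errors, we then prove that the noise exponent is optimal among polynomial-time methods, and that polynomial time is impossible at $p=1$. Under the same assumption, Barron's class cannot be learned in polynomial time under arbitrary distributions, even from exact values at chosen points.
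\end{abstract}

\section{Introduction}

Frequency localization is one of the few hypotheses under which neural networks are known to escape the curse of dimensionality. Barron \cite{Barron} proved that a function whose Fourier transform has a finite first absolute moment is approximated by shallow networks at a dimension-independent rate, under \emph{every} probability measure on a bounded domain. A counterpart for bandlimited functions and deep networks is given in \cite{MYD}. These theorems do not say how to find the network efficiently.

\emph{Practical existence theorems} \cite{AD} aim to close this gap by specifying the data and the training problem as well as the architecture. Neuman, Lerma Pineda, Bramburger and Brugiapaglia \cite{NLBB} proved one for frequency-localized functions. They emulate the Slepian functions of bandwidth $\w$ indexed by a hyperbolic cross $\Lambda$ and fit the last layer by least squares. Their theorem covers $d\le3$ and the uniform measure, and uses about $(2\#\Lambda)^{2\lceil\log_2(24\w)\rceil}$ random samples. They single out high dimensions, compressed sensing, and the training of more than the last layer as directions for further work.

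Here we ask whether polynomial-time training is possible in the generality of Barron's theorem, that is, in every dimension and for every distribution. Random samples alone do not suffice, since one noisy plane wave is already hard to learn under lattice assumptions \cite{Regev,SZB}. We therefore let the learner choose where to evaluate the function.

Earlier algorithms of this kind restrict the distribution, the spectrum or the noise. Kushilevitz and Mansour \cite{KM} learn functions on the Boolean cube with summable Fourier coefficients under the uniform measure. For periodic functions with coefficients in $\ell^p$, $p<1$, finding the large coefficients already gives uniform accuracy. This approach does not carry over to a bounded window, where frequencies may cluster. Clustered frequencies are treated in one dimension in \cite{CKPS}, and separated ones in high dimension in \cite{KKLZ}. For Gaussian inputs, one-hidden-layer ReLU networks can be learned in polynomial time from exact queries \cite{CKM}, and under arbitrary label noise in time exponential in a power of $1/\eps$ \cite{DKKTZ}. Functions on words with exactly low rank are learnable under every distribution \cite{BBBKV}, but that algorithm needs exact values. Its numerical relatives are the tensor train cross method \cite{OT} and active tensor learning \cite{HNP}.

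The closest precursors of our algorithm are due to Liu and Moitra \cite{LM} and Golowich, Liu and Shetty \cite{GLS}, who learn low-rank language models from queries. From \cite{GLS} we borrow the idea of predicting through one convex program that couples all positions of a word, with test suffixes added on demand. Their guarantee requires the model error to be an inverse polynomial in the rank. The classes considered here require the exact exponent.

\subsection{Main contributions}

First, Theorem~\ref{thm:LS} gives a least squares method that makes a bounded number of errors on any sequence of inputs, even under adversarial noise. The bound is polynomial for superpositions of plane waves, neurons or tensor products with coefficients in $\ell^p$, for fixed $p<1$.

Second, Theorem~\ref{thm:PET} turns this method into a practical existence theorem with polynomial training time, valid in every dimension and for every distribution. It applies to one-hidden-layer networks with unknown Lipschitz activations and bounded weights (Corollary~\ref{cor:shallow}), and to Slepian expansions on unknown index sets (Remark~\ref{rem:Slepian}).

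Third, Theorem~\ref{thm:hard} shows that these results are sharp, assuming the hardness of learning with errors (LWE). The noise exponent
\begin{equation}\label{eq:gamma}
\gamma_p:=\frac{2-p}{2-2p}
\end{equation}
cannot be lowered in polynomial time, and Barron's class, which corresponds to $p=1$, is intractable even with exact values. The obstruction is purely computational (Remark~\ref{rem:stat}). The proof makes chosen evaluations useless by means of digital signatures, an idea of Angluin and Kharitonov \cite{AK}. The new ingredient is that a signature can be checked, up to negligible error, by a function whose Fourier $\ell^1$-norm is polynomial. We are not aware of an earlier hardness result for Barron's class that allows exact values at chosen points.

\subsection{Paper outline}

Section~\ref{sec:setup} defines the function classes and the learning model. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} discusses their limitations. Appendix~\ref{app} contains the network construction.

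\section{Setup}\label{sec:setup}

We write $Q=[-1,1]^d$ and fix a bandwidth $\w\ge1$. The Euclidean norm is $\|\cdot\|$, the singular values of a matrix $G$ are $s_1(G)\ge s_2(G)\ge\cdots$, and $\varrho(t)=\max\{t,0\}$.

\subsection{Frequency-localized functions}

\begin{definition}
A \emph{profile} is a $1$-Lipschitz function $\R\to[-1,1]$. An \emph{atom} is a function on $Q$ of one of the forms
\[
\sigma(\xi\cdot x)\quad\text{with }\xi\in[-\w,\w]^d,\qquad\text{or}\qquad\prod_{k=1}^d\sigma_k(\w x_k),
\]
where $\sigma$ and the $\sigma_k$ are profiles. It is \emph{bandlimited} if its profiles have spectrum in $[-1,1]$. A \emph{plane wave} is an atom $\cos(\xi\cdot x+b)$.
\end{definition}

By Bernstein's inequality, all derivatives of a bandlimited profile are bounded by $1$. A tensor product of Slepian functions of bandwidth $\w$, divided by its supremum over $\R^d$, is a bandlimited atom.

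For $0<p\le1$, let $\cG_p(\w)$ consist of the countable sums $\sum_ja_jg_j$ of atoms with $\sum_j|a_j|^p\le1$. Let $\cF_p(\w)\subset\cG_p(\w)$ be the subclass in which all atoms are plane waves. These classes increase with $p$. Each of their members satisfies
\begin{equation}\label{eq:lip}
|f(x)|\le1,\qquad |f(x)-f(x')|\le\w d\,\|x-x'\|_\infty .
\end{equation}
Summability with $p<1$ is the usual hypothesis of sparse high-dimensional approximation \cite{ABW}. Finally, let
\[
\cB:=\Big\{\sum_ja_j\cos(\xi_j\cdot x+b_j):\ \xi_j\in\R^d,\ \sum_j|a_j|(1+\|\xi_j\|_1)\le1\Big\}.
\]
This is a subset of the unit ball of Barron's class on $Q$.

\subsection{Problem setting}

Let $\nu$ be an unknown probability measure on $Q$. A \emph{learner} may draw independent points from $\nu$. It may also ask for $f(x)$ at any rational $x\in Q$, and receives a number within $\eta$ of $f(x)$. The errors can be chosen adaptively by an adversary. Answers are rounded to the precision needed, and the rounding counts as noise. In the \emph{exact} model the learner may instead read as many binary digits of $f(x)$ as it wishes, at unit cost per digit.

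\begin{definition}
A learner \emph{learns} a class with parameters $\eps,\delta,\beta\in(0,1)$ and noise level $\eta$ if, for every $f$ in the class and every $\nu$, it outputs with probability at least $1-\beta$ a function $\Psi$ such that
\begin{equation}\label{eq:goal}
\nu\{x:|f(x)-\Psi(x)|>\eps\}\le\delta .
\end{equation}
A polynomial-time learner must output a circuit or network that can be evaluated in polynomial time.
\end{definition}

If $|f|,|\Psi|\le1$, then \eqref{eq:goal} gives $\|f-\Psi\|_{L^2(\nu)}^2\le\eps^2+4\delta$. A target that is only uniformly close to the class is also covered, by counting the distance as noise.

\section{Main results}\label{sec:main}

\subsection{Least squares approximation}

We encode points as binary words. Given a rational $\eps\in(0,1)$, set
\[
\ell=\lceil\log_2(1+8\w d/\eps)\rceil,\qquad n=d\ell,\qquad\theta=\frac{\eps}{10n}.
\]
A word $z\in\{0,1\}^n$ lists, one after another, the binary digits of $d$ integers $J_k\in[0,2^\ell)$. It represents the grid point $\iota(z)\in Q$ with coordinates $-1+2J_k/(2^\ell-1)$. We store the first answer received at $\iota(z)$ and call it $F(z)$. The symbols $z_{\le k}$, $z_{<k}$ and $z_{>k}$ denote prefixes and suffixes, and juxtaposition is concatenation.

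The method keeps a list of words $z^1,\dots,z^m$, which initially holds only the zero word. For $1\le k\le n$ and $b\in\{0,1\}$ it tabulates the $m\times m$ matrices
\[
H_k^b(i,j)=F(z^i_{<k}\,b\,z^j_{>k}),\qquad H_k(i,j)=F(z^i_{\le k}\,z^j_{>k}).
\]
Each entry of $H_k$ is an entry of $H_k^0$ or $H_k^1$, so this takes at most $2nm^2$ evaluations. To predict at a word $z$, put $\alpha_0=e_1$ and solve the least squares problem
\begin{equation}\label{eq:LS}
\min_{\alpha_1,\dots,\alpha_{n-1}\in\R^m}\ \cJ(\alpha):=\sum_{k=1}^{n-1}\big(\|\rho_k\|^2+\theta^2\|\alpha_k\|^2\big),\qquad
\rho_k:=(H_k^{z_k})^T\alpha_{k-1}-H_k^T\alpha_k .
\end{equation}
The minimizer is unique, and the prediction is
\[
F^\natural(z):=\alpha_{n-1}^TH_n^{z_n}e_1 .
\]
It uses no new values of $f$. We call $z$ a \emph{mistake} if $|F(z)-F^\natural(z)|>\eps/2$. A word presented to the method is appended to the list if and only if it is a mistake.

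\begin{theorem}[Recovery guarantee for least squares]\label{thm:LS}
Suppose that one of the following holds.
\begin{enumerate}[(i)]
\item Either $f\in\cF_p(\w)$ with $0<p<1$ and $K=2$, or $f\in\cG_p(\w)$ with $\frac23<p<1$ and $K=(5\w d)^p\sum_{i\ge1}i^{-3p/2}$. In this case set
\[
m_\star=\Big\lceil(16Kn/p)^{\frac1{1-p}}\,(20n/\eps)^{\frac p{1-p}}\Big\rceil .
\]
\item $f=\sum_{j=1}^ra_jg_j$ with bandlimited atoms $g_j$ and $\sum_j|a_j|\le1$. With $L=\log(2r\w d/\eps)$ and a sufficiently large universal constant $C$, set $m_\star=\lceil Crd(\w d+L)L^2\rceil$. If the atoms are plane waves, set $m_\star=\lceil CrdL^2\rceil$ instead.
\end{enumerate}
Assume that the noise level satisfies
\begin{equation}\label{eq:noise}
\eta\le\eta_\star:=\frac{\eps}{160\,n^{3/2}\,m_\star^{1/2}} .
\end{equation}
Then, for every sequence of presented words, the list always has fewer than $m_\star$ entries.
\end{theorem}

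In case (i), $\eta_\star$ equals $\eps^{\gamma_p}$ up to a factor polynomial in $n$ and $K$. In case (ii), it equals $\eps/\sqrt r$ up to a factor polynomial in $d$, $\w$ and $L$. For plane waves the bandwidth enters only through its logarithm. No separation of the frequencies is needed, and the method is never told the atoms.

\subsection{Practical existence theorem}

\begin{theorem}[Practical existence theorem]\label{thm:PET}
Let $f$, $m_\star$ and $\eta$ be as in Theorem~\ref{thm:LS}, and let $\delta,\beta\in(0,1)$. There is a learner with the following properties for every probability measure $\nu$ on $Q$. It draws at most
\[
m_\star\big\lceil2\delta^{-1}\log(2m_\star/\beta)\big\rceil
\]
points from $\nu$, and uses one evaluation per draw and at most $2nm_\star^2$ further evaluations. It runs in time polynomial in $n$, $m_\star$, $1/\delta$ and $\log(1/\beta)$. It outputs a ReLU network $\Psi:Q\to[-1,1]$, of size polynomial in $n$ and $m_\star$, that satisfies \eqref{eq:goal} with probability at least $1-\beta$.
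\end{theorem}

Thus $\cG_p(\w)$ is learnable in polynomial time for every fixed $p<1$. For finite sums of bandlimited atoms, the cost is polynomial in $\log(1/\eps)$.

\begin{corollary}[Shallow networks]\label{cor:shallow}
Consider the functions $f(x)=\sum_{j=1}^rc_j\sigma_j(\xi_j\cdot x+b_j)$, where the $\sigma_j:\R\to\R$ are unknown $1$-Lipschitz functions and $|c_j|,\|\xi_j\|_\infty,|\sigma_j(b_j)|\le\w$. They can be learned under every $\nu$ in time polynomial in $d,r,\w,1/\eps,1/\delta$ and $\log(1/\beta)$, at a noise level that is an inverse polynomial in $d,r,\w$ and $1/\eps$.
\end{corollary}

\begin{remark}[Comparison with Slepian least squares]\label{rem:Slepian}
Let $g=\sum_{\lambda\in\Lambda}c_\lambda\varphi_{\w,\lambda}$ be a Slepian expansion on any finite index set, and let $A\ge\max\{1,\sum_\lambda|c_\lambda|\|\varphi_{\w,\lambda}\|_{L^\infty(\R^d)}\}$. Case (ii), applied to $g/A$, recovers $g$ in every dimension without knowledge of $\Lambda$. The cost is polynomial in $d$, $\#\Lambda$, $\w$, $\log(A/\eps)$, $1/\delta$ and $\log(1/\beta)$. Within its range, \cite{NLBB} has advantages of its own: it needs only random samples, amplifies noise by a constant, and has no exceptional set.
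\end{remark}

\subsection{Optimality}

We use the standard hypothesis that LWE is hard for polynomial modulus-to-noise ratios. By \cite{Regev}, it holds unless quantum algorithms can approximate worst-case lattice problems within polynomial factors in polynomial time.

\begin{assumption}\label{ass}
For every constant $c$ there are efficiently computable moduli $q=q(\kappa)\in[\kappa^c,2^\kappa]$ and efficiently samplable distributions $\chi$ on the integers in $[-q\kappa^{-c},q\kappa^{-c}]$ with the following property. Let $\mathbf s,\mathbf a_1,\mathbf a_2,\dots\in\Z_q^\kappa$ be uniform and $e_i\sim\chi$, all independent. Then no probabilistic polynomial-time algorithm distinguishes polynomially many pairs $(\mathbf a_i,\mathbf a_i\cdot\mathbf s+e_i\bmod q)$ from uniform pairs with non-negligible advantage.
\end{assumption}

\begin{theorem}[Computational lower bounds]\label{thm:hard}
Suppose that Assumption~\ref{ass} holds. Let $\delta=\beta=1/4$, and fix any $C>0$.
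\begin{enumerate}[(a)]
\item No learner running in time polynomial in $d$ learns $\cB$ with $\eps=d^{-3}$, even in the exact model.
\item No learner running in time polynomial in $d$ learns $\cF_1(1)$ with $\eps=d^{-3}$ at noise level $2^{-\sqrt d}$.
\item If $0<p<1$ and $0<\gamma<\gamma_p$, no learner running in time polynomial in $d$ and $1/\eps$ learns $\cF_p(1)$ at noise level $d^{-C}\eps^\gamma$.
\item If $0<\gamma<1/2$, no learner running in time polynomial in $d$, $r$ and $1/\eps$ learns the $r$-term sums in $\cF_1(1)$ at noise level $d^{-C}r^{-\gamma}\eps$.
\end{enumerate}
\end{theorem}

Parts (c) and (d) match the two noise exponents in Theorem~\ref{thm:LS}. In other words, up to factors polynomial in $d$, the best error attainable in polynomial time on $\cF_p(1)$ at noise level $\eta$ has the form $\eta^{(2-2p)/(2-p)+o(1)}$. The exponent decreases from $1$ to $0$ as the class grows toward Barron's.

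\begin{remark}[The barrier is not statistical]\label{rem:stat}
Lemma~\ref{lem:Maurey} below, followed by rounding of the parameters, gives a uniform $\eps$-net for $\cF_1(1)$ whose log-cardinality is polynomial in $d$ and $1/\eps$. Choose by exhaustive search an element within $\eta+\eps$ of all the answers at polynomially many draws from $\nu$. By a union bound, it satisfies \eqref{eq:goal} with accuracy $2\eta+\eps$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results for Theorem~\ref{thm:LS}}

For $1\le k\le n-1$, associate with the list the $m\times2m$ matrices
\[
R_k=\big[\,H_{k+1}^0\ \ H_{k+1}^1\,\big],\qquad C_k=\big[\,(H_k^0)^T\ \ (H_k^1)^T\,\big].
\]
The rows of $R_k$ correspond to the prefixes $z^i_{\le k}$, and those of $C_k$ to the suffixes $z^j_{>k}$. We call a row $g_i$ of a matrix \emph{predictable} if
\[
\Big\|g_i-\sum_{j<i}a_jg_j\Big\|\le\theta\quad\text{for some $a$ with }\|a\|\le1 .
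\]
Deleting columns or later rows preserves this property.

\begin{lemma}\label{lem:predict}
Suppose that, once $z$ is appended to the list $z^1,\dots,z^m$, the last row of every $R_k$ and every $C_k$ is predictable. Then the prediction made from $z^1,\dots,z^m$ satisfies $|F(z)-F^\natural(z)|\le5n\theta=\eps/2$.
\end{lemma}

\begin{proof}
The matrices $H_k,H_k^b$ below refer to the list without $z$. Define $u_k,v_k\in\R^m$ by
\[
u_k(j)=F(z_{\le k}\,z^j_{>k}),\qquad v_k(i)=F(z^i_{\le k}\,z_{>k}).
\]
Let $a_k$ be the coefficient vector that predicts the last row of $R_k$. The columns of $R_k$ are indexed by pairs $(b,j)$. Restricting to the pairs $(z^j_{k+1},j)$, and then to the pairs $(z_{k+1},j)$, with $j\le m$, gives
\begin{equation}\label{eq:rows}
\|u_k-H_k^Ta_k\|\le\theta,\qquad\|u_{k+1}-(H_{k+1}^{z_{k+1}})^Ta_k\|\le\theta .
\end{equation}
In the same way, $C_k$ provides a vector $c_k$ with $\|c_k\|\le1$ and
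\begin{equation}\label{eq:cols}
\|v_k-H_kc_k\|\le\theta,\qquad\|v_{k-1}-H_k^{z_k}c_k\|\le\theta .
\end{equation}
For $a_0=e_1$ we have $u_1=(H_1^{z_1})^Ta_0$. By \eqref{eq:rows}, every residual in \eqref{eq:LS} at $\alpha=a$ therefore has norm at most $2\theta$. Hence the minimizer $\alpha$ satisfies
\[
\cJ(\alpha)\le\cJ(a)\le5(n-1)\theta^2 .
\]
Now $\alpha_0^Tv_0=F(z)$ and $\alpha_{n-1}^Tv_{n-1}=F^\natural(z)$. For $1\le k\le n-1$,
\[
\alpha_{k-1}^Tv_{k-1}-\alpha_k^Tv_k=\alpha_{k-1}^T(v_{k-1}-H_k^{z_k}c_k)-\alpha_k^T(v_k-H_kc_k)+\rho_k^Tc_k .
\]
Summing over $k$ and using \eqref{eq:cols} and the Cauchy--Schwarz inequality, we obtain
\[
|F(z)-F^\natural(z)|\le\theta+\sum_{k=1}^{n-1}\big(2\theta\|\alpha_k\|+\|\rho_k\|\big)\le\theta+\sqrt{5(n-1)\cJ(\alpha)}\le5n\theta .\qedhere
\]
\end{proof}

The next lemma is a form of the elliptical potential argument \cite{APS}. Its last term is the source of the square root in \eqref{eq:noise}. A similar square root occurs for misspecified linear models with known features \cite{LSW}.

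\begin{lemma}\label{lem:det}
If a matrix $G=G_0+E$ has $P$ rows that are not predictable, then
\[
P\log2\le\log\det(I+2\theta^{-2}G_0G_0^T)+2\theta^{-2}\|E\|_F^2 .
\]
\end{lemma}

\begin{proof}
The matrix $I+\theta^{-2}GG^T$ is the Gram matrix of the vectors $(g_i/\theta,e_i)$. Its determinant is the product of the squared distances of these vectors to the spans of their predecessors. The $i$th factor is
\[
1+\min_a\Big(\|a\|^2+\theta^{-2}\Big\|g_i-\sum_{j<i}a_jg_j\Big\|^2\Big).
\]
This is at least $1$, and at least $2$ if $g_i$ is not predictable. To finish, use $GG^T\preceq2G_0G_0^T+2EE^T$ and the inequality $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$ for $X,Y\succeq0$.
\end{proof}

A \emph{cut matrix} of $f$ is a matrix with entries $f(\iota(u_iv_j))$, or its transpose, where the $u_i$ are words of some length $k$ and the $v_j$ are words of length $n-k$. Repetitions are allowed. Up to noise, $R_k$ and $C_k$ are cut matrices.

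\begin{lemma}\label{lem:cut}
Let $G$ be an $m\times2m$ cut matrix of $f$.
\begin{enumerate}[(i)]
\item In case (i) of Theorem~\ref{thm:LS}, $\sum_is_i(G)^p\le K(\sqrt2\,m)^p$.
\item In case (ii), for every integer $R\ge2e\w d$, the matrix $G$ is entrywise within $2^{-R}$ of a matrix of rank at most $rR$. If the atoms are plane waves, then $\rank G\le2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\iota$ is affine in the digits, and a cut splits the digits of at most one coordinate. For a single atom $g$ we can therefore write
\begin{equation}\label{eq:form}
g(\iota(uv))=A(u)B(v)\,\sigma\big(s(u)+t(v)\big),\qquad|A|,|B|\le1,\quad|s|\le W:=\w d,
\end{equation}
where $\sigma$ is one of its profiles. For a ridge atom, $A=B=1$ and $s(u)=\xi\cdot\iota(u0\cdots0)$. For a product atom, $\sigma$ is the profile of the coordinate containing the last digit of $u$, and $A,B$ collect the other factors.

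(i) For $0<p\le1$, the quantity $\sum_is_i(G)^p$ is subadditive in $G$ \cite{McCarthy}. It thus suffices to treat one atom. All singular values are at most $\sqrt2\,m$, and a plane wave has rank at most $2$. This gives $K=2$.

For a general atom, round $s(u)$ in \eqref{eq:form} to the midpoint of one of $h$ equal subintervals of $[-W,W]$. The resulting matrix has rank at most $h$, and each entry changes by at most $W/h$. Hence $\sum_{i>h}s_i(G)^2\le2m^2W^2/h^2$. For $i\ge2$ take $h=\lfloor i/2\rfloor$, so that $h\ge i/3$ and $i-h\ge i/2$. This yields
\[
s_i(G)\le5W\sqrt2\,m\,i^{-3/2}.
\]
The same bound holds for $i=1$, and we sum its $p$th powers.

(ii) Expand $\sigma(s+t)$ in \eqref{eq:form} in powers of $s$, keeping $R$ terms. The Taylor polynomial gives a matrix of rank at most $R$. The remainder is at most $W^R/R!\le(eW/R)^R\le2^{-R}$. Now sum over the atoms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LS}}

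Set $F=f\circ\iota$ at the words that are never queried, so that $|F-f\circ\iota|\le\eta_\star$ everywhere. Suppose that the list reaches length $m=m_\star$, which is at least $3$. Consider the $2(n-1)$ matrices $R_k,C_k$ of this list.

Each word $z^i$ with $i\ge2$ was a mistake. By Lemma~\ref{lem:predict}, row $i$ of one of the matrices was not predictable when $z^i$ was appended. It remains so when further rows and columns are added. The matrices therefore contain at least $m-1$ unpredictable rows in total.

We claim that each of them can be written as $G_0+E$, with the entries of $E$ bounded by $2\eta_\star$ and
\begin{equation}\label{eq:claim}
\log\det(I+2\theta^{-2}G_0G_0^T)\le\frac m{8n}.
\end{equation}
In case (i), let $G_0$ be the noiseless cut matrix. Since $\log(1+x^2)\le\frac2px^p$, Lemma~\ref{lem:cut} bounds the left side of \eqref{eq:claim} by
\[
\frac{2K}p\Big(\frac{2m}\theta\Big)^p=\frac{2K}p\Big(\frac{20nm}\eps\Big)^p\le\frac m{8n}.
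\]
The last step is the definition of $m_\star$.

In case (ii), let $G_0$ be the low-rank matrix of Lemma~\ref{lem:cut} with $R=\lceil2e\w d+\log_2(1/\eta_\star)\rceil$. Its entries are bounded by $2$, so the left side of \eqref{eq:claim} is at most $rR\log(1+16m^2/\theta^2)$. We have $n=O(dL)$ and $R=O(\w d+L+\log C)$, and the logarithm is $O(L+\log C)$. Thus \eqref{eq:claim} holds when $C$ is large. For plane waves, take the noiseless matrix and replace $rR$ by $2r$.

Since $\eta_\star=\theta/(16\sqrt{nm})$, we also have
\[
2\theta^{-2}\|E\|_F^2\le16m^2\eta_\star^2/\theta^2=\frac m{16n}.
\]
Lemma~\ref{lem:det}, summed over the $2(n-1)$ matrices, gives $(m-1)\log2\le3m/8$. This is false for $m\ge3$. \qed

\subsection{Proof of Theorem~\ref{thm:PET} and Corollary~\ref{cor:shallow}}

The measure $\nu$ may charge the boundaries of grid cells, so we shift the cells at random. Let $M=\lceil4d/(\delta\beta)\rceil$ and draw $U$ uniformly from $\{0,1/M,\dots,(M-1)/M\}$. For $x\in Q$ put
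\begin{equation}\label{eq:round}
y_k=(2^\ell-1)\frac{x_k+1}2+U\in[0,2^\ell),
\end{equation}
and let $z(x)$ be the word of the integers $\lfloor y_k\rfloor$. Then $\|x-\iota(z(x))\|_\infty\le2/(2^\ell-1)$, so \eqref{eq:lip} gives
\[
|f(x)-f(\iota(z(x)))|\le\eps/4 .
\]
Call $x$ \emph{ambiguous} if some $y_k$ has fractional part greater than $1-1/M$. A fixed $x$ is ambiguous with probability at most $d/M$. By Markov's inequality, the ambiguous points have measure at most $\delta/2$, except with probability $\beta/2$.

We now use the usual conversion of a mistake bound \cite{Angluin}. In each round, draw up to $\lceil2\delta^{-1}\log(2m_\star/\beta)\rceil$ fresh points and present their words to the least squares method. The round ends at the first mistake. If there is none, we stop. By Theorem~\ref{thm:LS} there are fewer than $m_\star$ rounds.

A word with $|f(\iota(z))-F^\natural(z)|>5\eps/8$ is a mistake whatever the noise, because $\eta_\star\le\eps/8$. If such words have probability greater than $\delta/2$, a round misses them with probability at most $\beta/(2m_\star)$. Except with probability $\beta/2$, they therefore have probability at most $\delta/2$ for the final predictor.

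Let $\Psi$ be the network of Lemma~\ref{lem:net} for this predictor. Outside a set of measure $\delta$, its error is at most $\eps/4+5\eps/8+\eps/8=\eps$. The counts of draws and evaluations follow from the construction. Each prediction solves a rational linear system of order less than $nm_\star$, which takes polynomial time. This proves Theorem~\ref{thm:PET}.

For Corollary~\ref{cor:shallow}, note that $|\sigma_j(\xi_j\cdot x+b_j)|\le2\w d$ on $Q$. Dividing $\sigma_j(\cdot+b_j)$ by $2\w d$ and clipping it to $[-1,1]$ gives a profile. Hence $f/(2\w^2d\,r^{4/3})\in\cG_{3/4}(\w)$, and Theorem~\ref{thm:PET} applies. \qed

\subsection{Preliminary results for Theorem~\ref{thm:hard}}

The hard function will be a secret plane wave multiplied by a public window. The window is negligible at every binary point that does not carry a valid signature. We build it on $\{0,1\}^N$, extend it to $Q$, and add a small random function that hides the approximation errors from exact queries.

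A real function on $\{0,1\}^N$ has \emph{weight at most $A$} if it equals a finite sum $\sum_jc_je^{i\omega_j\cdot y}$ with $\omega_j\in\R^N$ and $\sum_j|c_j|\le A$. Weights are subadditive and submultiplicative.

Consider a circuit of NAND gates with wires $1,\dots,N_0-1$, and a constant wire $0$ that carries $1$. Put $N=N_0^2$ and regard $y\in\{0,1\}^N$ as an $N_0\times N_0$ matrix. We call $y$ \emph{valid} if $y=vv^T$, where $v$ lists the wire values of an accepting computation.

\begin{lemma}[Checking a circuit with small weight]\label{lem:check}
There is a function $V$ of weight at most $N^{7/3}$ such that $V(y)=1$ if $y$ is valid, and $|V(y)|\le N^{-\Omega(\log N)}$ otherwise.
\end{lemma}

\begin{proof}
We work over $\mathbb F_2$. Impose the following affine equations: $y$ is symmetric, $y_{00}=1$, $y_{0c}+y_{ab}=1$ for each gate with inputs $a,b$ and output $c$, and $y_{0o}=1$ for the output wire $o$. Their indicator $\mathbf1_S$ is a product of factors $(1\pm(-1)^{l(y)})/2$ with $l$ linear, so it has weight at most $1$.

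A solution has positive rank. If it has rank one, then symmetry and $y_{00}=1$ give $y=vv^T$ with $v_0=1$, and the other equations say that $v$ is an accepting computation. So the valid matrices are exactly the solutions of rank one.

The classical identity
\[
X(y):=2^{-\rank y}=\mathbb E_{u,u'\in\mathbb F_2^{N_0}}(-1)^{u^Tyu'}
\]
shows that $X$ has weight at most $1$. (For a related use of the Fourier analysis of rank, see \cite{SS}.) With $J=\lceil\log_2N\rceil$, define
\[
V=\mathbf1_S\cdot\prod_{j=2}^J\frac{X-2^{-j}}{2^{-1}-2^{-j}} .
\]
Each factor in the product has weight at most $5$, so $V$ has weight at most $5^{J-1}\le N^{7/3}$. The product equals $1$ at rank one and vanishes at ranks $2,\dots,J$. At higher ranks its $j$th factor has modulus at most $2^{2-j}$, so $|V|\le2^{-(J-1)(J-2)/2}$.
\end{proof}

\begin{lemma}[Extension to the cube]\label{lem:ext}
Let $N$ be large and $d=8N^2$. There are polynomial-time computable maps $c:Q\to[0,1]$, $y:Q\to\{0,1\}^N$ and $y\mapsto x_y\in Q$ such that the extension
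\[
\cE F(x):=c(x)F(y(x))
\]
satisfies $\cE F(x_y)=F(y)$. If $F$ has weight at most $A$, then $\cE F\in9N^2A\,\cB$, and $\cE F$ is uniformly within $O(NA\,16^{-N})$ of an element of $A\,\cF_1(1)$.
\end{lemma}

\begin{proof}
Let $\phi$ be the $2N$-fold convolution of the indicator of $[-\frac1{4N},\frac1{4N}]$, normalized by $\phi(0)=1$. It is a rational spline with values in $[0,1]$ that vanishes for $|t|\ge1/2$. Its Fourier transform satisfies $0\le\hat\phi(\zeta)\le(4N/|\zeta|)^{2N}$. By Poisson summation,
\begin{equation}\label{eq:Poisson}
\sum_{j\in\Z}e^{i\omega j}\phi(t-j)=\sum_{\zeta\in\omega+2\pi\Z}\hat\phi(\zeta)e^{i\zeta t}.
\end{equation}
Taking $t=0$ shows that the coefficients on the right form a probability distribution. Comparison with an integral gives $\sum_{|\zeta|>16N}|\zeta|\hat\phi(\zeta)=O(N16^{-N})$. So this distribution has mass $O(16^{-N})$ outside $[-16N,16N]$, and the mean of $|\zeta|$ is at most $17N$.

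Split the $d$ coordinates into $N$ blocks of size $8N$. Let $t_k(x)=(1+\bar x_k)/2\in[0,1]$, where $\bar x_k$ is the average over block $k$. Let $y(x)$ be a vertex of $\{0,1\}^N$ nearest to $t(x)$, and let $c(x)=\prod_k\phi(t_k(x)-y_k(x))$. Let $x_y$ equal $2y_k-1$ throughout block $k$.

For $F(y)=e^{i\omega\cdot y}$, the function $\cE F$ is the product over $k$ of the left sides of \eqref{eq:Poisson} at $(\omega_k,t_k(x))$. It is thus a convex combination of the exponentials $e^{i\zeta\cdot t(x)}$. As a function of $x$, such an exponential has a frequency $\xi$ with
\[
\|\xi\|_1=\|\zeta\|_1/2,\qquad\|\xi\|_\infty=\|\zeta\|_\infty/(16N).
\]
The mean of $1+\|\xi\|_1$ is at most $9N^2$, and the frequencies outside $[-1,1]^d$ have mass $O(N16^{-N})$. Sum over the terms of $F$ and take real parts.
\end{proof}

\begin{lemma}[Masking]\label{lem:mask}
Let $N$ be large and $N\le T\le2^N$. There is a random function $Z$ on $\{0,1\}^N$, with each $Z(y)$ distributed as $\mathcal N(0,T^{-8})$, that has the following properties.
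\begin{enumerate}[(i)]
\item With probability $1-O(T^{-8})$, it has weight at most $2$.
\item Let $E$ be a fixed function with $|E|\le T^{-6}$. An algorithm that adaptively reads at most $T$ values distinguishes $E+Z$ from independent $\mathcal N(0,T^{-8})$ variables with advantage $O(1/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, there are $\lambda_1,\dots,\lambda_{T^8}\in\{0,1\}^N$ such that $|T^{-8}\sum_j(-1)^{\lambda_j\cdot y}|\le T^{-3}$ for all $y\ne0$. Let
\[
Z(y)=T^{-8}\sum_jg_j(-1)^{\lambda_j\cdot y},
\]
with independent standard Gaussians $g_j$. Chebyshev's inequality gives (i).

For (ii), multiply all values by $T^4$. The variances become $1$, the covariances at distinct points are at most $T^{-3}$ in modulus, and the means are at most $T^{-2}$ in modulus. We may assume that the algorithm is deterministic and reads exactly $T$ distinct values. A sequence of answers $a\in\R^T$ then determines the points read. By the chain rule, the density of the answers at $a$ is the density of $\mathcal N(\mu,\Sigma)$ at $a$, where $\mu$ and $\Sigma$ are the mean and covariance at those points. Here
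\[
\|\mu\|\le T^{-3/2},\qquad\|\Sigma-I\|_{\rm op}\le T^{-2}.
\]
The logarithm of the ratio of this density to the standard Gaussian density is therefore $O(1/T)$ whenever $\|a\|^2\le2T$. This set has standard Gaussian measure at least $1-2/T$, which proves (ii).
\end{proof}

The last lemma is Maurey's sampling argument.

\begin{lemma}\label{lem:Maurey}
For $f\in\cF_1(1)$ and $r\ge2$, there is a sum $f_r$ of $r$ plane waves of bandwidth $1$, with coefficients of modulus at most $1/r$, such that $\sup_Q|f-f_r|=O(\sqrt{d\log(dr)/r})$.
\end{lemma}

\begin{proof}
Write $f=\sum_ja_jg_j$. Average $r$ independent copies of the random function that equals $\|a\|_1\operatorname{sign}(a_j)g_j$ with probability $|a_j|/\|a\|_1$. Apply Hoeffding's inequality on a grid of mesh $1/(dr)$, and extend the bound to $Q$ by \eqref{eq:lip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Assumption~\ref{ass} implies that one-way functions exist. Hence there is a stateless signature scheme that is existentially unforgeable under chosen-message attack \cite{Rompel,Goldreich}. This means that a polynomial-time algorithm, given the verification key and signatures on messages of its choice, signs a new message only with negligible probability. We fix such a scheme with security parameter $\kappa$.

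\paragraph{The hard instance.}
Our messages are pairs $(\mathbf a,b)\in\Z_q^\kappa\times\Z_q$, with each residue written in $\kappa$ bits, so their length does not depend on $q$. Take the verification circuit with the verification key built in. Its inputs are a message and a signature. After padding, its size $N_0$ is a fixed polynomial in $\kappa$. Put $N=N_0^2$ and $d=8N^2$.

Suppose that a learner as in (a) or (b) exists. Let $T\ge d$ be a polynomial in $\kappa$ that bounds its running time, and stop the learner after $T$ steps in all experiments below. Choose $c$ in Assumption~\ref{ass} so that $4\pi\kappa^{-c}\le T^{-6}$. All limits are taken as $\kappa\to\infty$.

Draw the signature keys and a secret $\mathbf s\in\Z_q^\kappa$. To sample from $\nu$, draw a uniform $\mathbf a$, an error $e\sim\chi$ and a uniform bit $\tau$, and set
\[
b=\mathbf a\cdot\mathbf s+e+\tau\lfloor q/2\rfloor\bmod q .
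\]
Sign $(\mathbf a,b)$, form the valid matrix $y$ of the resulting verification, and output $x_y$.

The bits of the message are entries in row $0$ of $y$, so $\mathbf a$ and $b$ are integer linear functions of $y$. Hence
\[
h(y):=\cos\big(2\pi(b-\mathbf a\cdot\mathbf s)/q\big)
\]
has weight at most $1$. At a sample from $\nu$ it satisfies
\begin{equation}\label{eq:label}
|h(y)-(-1)^\tau|\le2\pi(|e|+1)/q\le T^{-6}.
\end{equation}
With $V$ from Lemma~\ref{lem:check} and an independent $Z$ from Lemma~\ref{lem:mask}, define
\[
f=N^{-5}\,\cE(Vh+Z).
\]
With probability $1-o(1)$, the weight of $Vh+Z$ is at most $N^{7/3}+2$. In that event, Lemma~\ref{lem:ext} shows that $f\in\cB$ and that $f$ is within $16^{-N}$ of some $f^\flat\in\cF_1(1)$. In case (a) we run the learner on $f$. In case (b) we give it the values of $f$ to $4N$ digits, which are admissible answers for $f^\flat$ because $2\cdot16^{-N}\le2^{-\sqrt d}$. In both cases each answer is computed from a single value of $Vh+Z$.

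\paragraph{Proof of (a) and (b).}
Generate in advance $T$ training samples, with bits $\tau_i$, and one test sample $x_y$, with bit $\tau$. The learner \emph{wins} if its output has sign $(-1)^\tau$ at $x_y$. We compare four experiments.

\emph{Experiment 0} is the one just described. At the test point $V(y)=1$, and $|Z(y)|\le1/4$ with probability $1-o(1)$. Then \eqref{eq:label} gives $(-1)^\tau f(x_y)\ge N^{-5}/2$, which exceeds $d^{-3}+16^{-N}$. By \eqref{eq:goal}, the learner wins with probability at least $9/16-o(1)$.

\emph{Experiment 1} replaces $Vh+Z$ by $F_0+Z'$, where the values of $Z'$ are independent $\mathcal N(0,T^{-8})$ variables. The function $F_0$ vanishes at invalid matrices. At valid ones it equals $h$, rounded to $\pm1$ whenever $h$ is within $T^{-6}$ of that value. By Lemma~\ref{lem:check}, $|Vh-F_0|\le T^{-6}$ everywhere. Condition on the keys, the secret, the samples and the learner's coins. Lemma~\ref{lem:mask}, with $E=Vh-F_0$, shows that the winning probability changes by $o(1)$.

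\emph{Experiment 2} replaces $F_0(y)$ by $(-1)^{\tau_i}$ if $y$ is valid and carries the message of training sample $i$ (taking the first such $i$), and by $0$ otherwise. This experiment runs in polynomial time, because validity can be checked with the verification key and $Z'$ can be sampled on demand. The learner reads at most $T$ digits in all, so generating the Gaussians to polynomially many digits changes the outcome with negligible probability.

By \eqref{eq:label}, Experiments 1 and 2 coincide until a query involves a valid matrix whose message is not a training message. Such a matrix contains a signature on a new message. The learner's run in Experiment 2 can be simulated from the verification key and signatures on the training messages. This event therefore has negligible probability.

\emph{Experiment 3} replaces the $T+1$ pairs $(\mathbf a,\mathbf a\cdot\mathbf s+e)$ by uniform pairs. Experiment 2 uses $\mathbf s$ only through these pairs, so by Assumption~\ref{ass} the winning probability changes negligibly. Now the test message is independent of $\tau$, and the learner wins with probability at most $1/2$.

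This contradicts the bound $9/16-o(1)$, and proves (a) and (b).

\paragraph{Proof of (c) and (d).}
We show that either learner would contradict (b). Let $f\in\cF_1(1)$ and $r=d^{C'}$, where $C'$ is a large integer constant. For large $d$, Lemma~\ref{lem:Maurey} gives $\sup_Q|f-f_r|\le dr^{-1/2}\le d^{-3}/2$. Answers for $f$ at noise level $2^{-\sqrt d}$ are thus answers for $f_r$ at noise level $2dr^{-1/2}$.

For (d), run the learner on $f_r$ with $\eps=d^{-3}/2$. Since $\gamma<1/2$, we have $2dr^{-1/2}\le d^{-C}r^{-\gamma}\eps$ when $C'$ is large.

For (c), let $\lambda$ be $r^{1-1/p}$ rounded down to a power of two, so that $\lambda f_r\in\cF_p(1)$. Multiply all answers by $\lambda$ and run the learner with $\eps=\lambda d^{-3}/2$. Since $\gamma_p(1-1/p)=1/2-1/p$, the noise level is
\[
2d\lambda r^{-1/2}=O(d\lambda^{\gamma_p}).
\]
As $\gamma<\gamma_p$, this is at most $d^{-C}\eps^\gamma$ when $C'$ is large. Divide the output by $\lambda$.

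In both cases the running time is polynomial in $d$, and the output approximates $f$ with accuracy $d^{-3}$ in the sense of \eqref{eq:goal}. This contradicts (b). \qed

\section{Conclusion}\label{s:conclusions}\label{sec:concl}

Under the LWE assumption, $p=1$ is the exact threshold for polynomial-time, distribution-free reconstruction of $\cF_p$ from chosen noisy samples, and \eqref{eq:gamma} is the exact noise exponent below it. We close with the limitations of these results.

The learner evaluates $f$ at recombinations of sampled points. These lie in the cube, but generally outside the support of $\nu$. The network emulates a least squares solver whose coefficients are the tabulated values of $f$. It is not obtained by gradient descent, and we make no claim about its practical performance. The powers of $d$ have not been optimized.

The lower bounds are conditional and use a specially constructed distribution. They say nothing about a prescribed measure such as the uniform one. They also use an accuracy that decreases with $d$. For strictly bandlimited functions they need a positive, though superpolynomially small, noise level; exact values are covered only for Barron's class. It would be interesting to know whether hardness persists at a fixed accuracy, or for uniform measures on convex bodies.

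\appendix
\section{Network emulation}\label{app}

\begin{lemma}\label{lem:net}
Given $M$, $U$ and the tables of a list of length less than $m_\star$, one can construct in polynomial time a ReLU network $\Psi:Q\to[-1,1]$ of size polynomial in $n$ and $m_\star$ with the following property. At every $x$ that is not ambiguous, $\Psi(x)$ is within $\eps/8$ of $F^\natural(z(x))$ clipped to $[-1,1]$.
\end{lemma}

\begin{proof}
If $x$ is not ambiguous, the leading digit of $\lfloor y_k\rfloor$ in \eqref{eq:round} equals
\[
\varrho\big(M(y_k-2^{\ell-1})+1\big)-\varrho\big(M(y_k-2^{\ell-1})\big).
\]
Subtract $2^{\ell-1}$ times this digit and repeat with $\ell-1$ in place of $\ell$. The fractional part does not change, so this produces $z(x)$ exactly.

The table entries and $\theta$ can be taken to have $O(\log(1/\eta_\star))$ bits. Gaussian elimination then solves \eqref{eq:LS} in time polynomial in $n$ and $m_\star$. Hence the binary digits of the clipped prediction, to accuracy $\eps/8$, are computed from $z$ by a NAND circuit of polynomial size, and this circuit can be written down in polynomial time \cite[Chapter 6]{AB}.

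On bits, a NAND gate is $1-\varrho(a+b-1)$, and $\varrho$ carries nonnegative values unchanged from one layer to the next. An affine map assembles the output digits into a number $t$. The last layer returns $\varrho(t+1)-\varrho(t-1)-1\in[-1,1]$.
\end{proof}

\end{document}
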